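# Sharp Generalization Bounds for the Approximate Vanishing Ideal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *oracle approximate vanishing ideal algorithm* (OAVI) receives $m$ points in $[-1,1]^n$ and returns polynomials, called generators, with mean squared error at most $\psi$ and coefficient $\ell_1$-norm at most $\tau$. Wirth and Pokutta proved that if OAVI is stopped before it collects $k$ terms, then the out-sample error of every generator exceeds its in-sample error by $O(\tau^2\sqrt{k\log(nk)/m})$ at fixed confidence. We remove the need to stop early and improve the bound to
$$O\Big(\tau\sqrt{\psi hL/m}+\tau^2hL/m\Big),\qquad L=\log\big(e\min\{\tau^2/\psi,\ m/h\}\big).$$
Here, $h=n$ for an unrestricted run and $h\le\min\{n,\log_2(k)\log(en)\}$ for a stopped run. For unrestricted runs in high dimension, we prove a matching lower bound for an admissible oracle, including the logarithm. The main tool is a sharp estimate for squares of functions in the convex hull of a possibly infinite class of finite pseudo-dimension.

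## 1 Introduction

Polynomials that nearly vanish on a data set describe its nonlinear structure, and their absolute values can serve as features for a linear classifier. Such features are useful only if the polynomials also nearly vanish on unseen data. The main learning guarantee for the *oracle approximate vanishing ideal algorithm* (OAVI) is the vanishing property of Wirth and Pokutta (2022). Suppose that OAVI receives an i.i.d. sample $X$ of size $m$ from a distribution $\mathcal D$ on $[-1,1]^n$ and is stopped while its set of terms satisfies $|\mathcal O|\le k-1$. Then, with probability at least $1-\delta$, all generators $g$ satisfy
$$\mathbb E_{\mathbf x\sim\mathcal D}[g(\mathbf x)^2]\le\operatorname{mse}(g,X)+4\tau^2\sqrt{\frac{2\log(2k|\Xi_k|)}{m}}+12\tau^2\sqrt{\frac{\log(2/\delta)}{2m}},\tag{WP}$$
where $|\Xi_k|\le(nk)^k$ is the number of sets of $k$ terms that are closed under taking divisors.

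The bound (WP) requires a limit on $k$ and does not benefit from the small in-sample error of generators. To certify out-sample error $2\psi$, its explicit form asks for order $\tau^4k\log(nk)/\psi^2$ samples. In this paper, we show that order $\tau^2n\log(\tau^2/\psi)/\psi$ samples suffice, however long the algorithm runs, and that fewer suffice when $k$ is small.

### 1.1 Contributions

1. **Vanishing Property:** We prove a two-sided bound for polynomials of all degrees (Theorem 4.1). Up to an absolute constant, it is never worse than (WP). For exactly vanishing generators, it gives the rate $\tau^2n\log(em/n)/m$ without early termination.

2. **Optimality:** In high dimension, a run of OAVI with an admissible oracle attains the bound, up to a constant, jointly in $m,n,\tau,\psi$, and $\delta$ (Theorem 5.1). For the hypothesis class behind (WP), our dependence on $n$ and $k$ is also optimal (Proposition 5.3).

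3. **Convex Hulls of Infinite Classes:** We bound the local Rademacher complexity of squares over a convex hull with a single logarithm, assuming only a uniform $L_1$-packing bound on the underlying class (Theorem 3.1).

4. **Margin Bound:** We also remove early termination from the margin bound for OAVI followed by a linear classifier (Corollary 4.3).

### 1.2 Related Works

Wirth, Kera, and Pokutta (2023) bounded the degree reached by OAVI on $[0,1]^n$ when $\psi>0$ and $\tau$ is large enough. This supplies a value of $k$ for (WP) but does not change its rate. Pelleriti et al. (2025) gave degree-dependent margin bounds for networks that contain a layer of generators.

Our complexity parameter $h$ comes directly from the packing bound of Haussler (1995). Combining it with the general theorem of Srebro, Sridharan, and Tewari (2010) already yields a bound of our form with $\log^3m$ in place of $L$. The difficulty is to obtain the sharp rate.

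For the convex hull of *finitely many* bounded functions, the question is close to the restricted isometry problem. For $N$ functions, Haviv and Regev (2017) and Brugiapaglia et al. (2021) pay $\log N$ times a squared logarithm. Burstein, Iosevich, and Krause (2026) used an entropic descent to remove one logarithm for Fourier and other flat orthogonal matrices. These results do not cover all monomials. Already the terms $x^{2^i}$ are $1/4$-separated in the uniform norm on $[0,1]$, and a direct discretization on the sample gives $\log N$ of order $n\log m$, which loses a logarithm. For convex hulls of VC classes, Høgsgaard (2026) obtained a tight bound for AdaBoost through a margin bound at one scale, whereas the squared loss involves all scales at once.

Our proof borrows several ideas. The decomposition into level sets follows Bourgain (2014) and Haviv and Regev (2017). Charging corrections to an entropy potential goes back to multiplicative-update learning (Littlestone, 1988) and was applied to restricted isometries by Burstein, Iosevich, and Krause (2026). We use the second-order update of Cesa-Bianchi, Mansour, and Stoltz (2007). We also use conditioning on random coordinates (Raghavendra and Tan, 2012), mutual-information bounds (Russo and Zou, 2016; Xu and Raginsky, 2017; Asadi, Abbe, and Verdú, 2018), offset symmetrization (Liang, Rakhlin, and Sridharan, 2015), and localization (Bartlett, Bousquet, and Mendelson, 2005). The new step is to run the entropy argument on a chain of nets adapted to the level sets of the maximizer, which removes all dependence on the cardinality of the class. The lower bound adapts the subspace construction of Błasiok et al. (2019).

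### 1.3 Outline

Section 2 fixes notation and recalls OAVI. Section 3 proves the estimate for convex hulls. Section 4 derives the generalization bounds, Section 5 contains the lower bounds, and Section 6 discusses their scope.

## 2 Preliminaries

Let $[m]=\{1,\dots,m\}$. Logarithms are natural unless a base is shown. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Shannon entropy and mutual information are denoted by $H$ and $I$, and $\boldsymbol\sigma$ is uniform on $\{-1,1\}^m$. For a measure $\nu$ on $[m]$ and $v\in\mathbb R^m$, let $\nu(v)=\sum_i\nu(\{i\})v_i$, and let $|\nu|$ be the total mass. Absolute values and squares of vectors are taken entrywise.

For a polynomial $g$ in $n$ variables, $\|g\|_1$ is the $\ell_1$-norm of its coefficient vector. For a sample $X=(\mathbf x_1,\dots,\mathbf x_m)$ and a distribution $\mathcal D$, put
$$\operatorname{mse}(g,X)=\frac1m\sum_{i=1}^mg(\mathbf x_i)^2,\qquad\operatorname{mse}(g,\mathcal D)=\mathbb E_{\mathbf x\sim\mathcal D}[g(\mathbf x)^2].$$
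For $s\in[n]$, let $\mathcal T^{(s)}$ be the set of terms (monomials) of any degree that involve at most $s$ distinct variables, and let $\mathcal P^{(s)}$ be its span. Thus, $\mathcal P^{(n)}$ is the whole polynomial ring.

### 2.1 The Algorithm

OAVI has parameters $1>\psi\ge\epsilon\ge0$ and $\tau\ge2$. It starts with $\mathcal O=\{1\}$ and $\mathcal G=\emptyset$. For $d=1,2,\dots$, it forms the *border*, which consists of the degree-$d$ terms whose proper divisors all lie in $\mathcal O$. It stops if the border is empty. Otherwise, it visits the border terms $u$ in degree-lexicographical order. For each, an oracle returns a polynomial
$$g=u+\sum_{t\in\mathcal O}c_tt,\qquad\sum_{t\in\mathcal O}|c_t|\le\tau-1,$$
that minimizes $\operatorname{mse}(g,X)$ among all such polynomials up to an additive error $\epsilon$. We call any such oracle *admissible*. If $\operatorname{mse}(g,X)\le\psi$, then $g$ joins the set of generators $\mathcal G$. Otherwise, $u$ joins $\mathcal O$.

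### 2.2 The Complexity of Terms

**Definition 2.1** (Complexity). Let $h\ge1$. A set $F\subseteq[-1,1]^m$ has *complexity at most $h$* if the following holds for every probability measure $Q$ on $[m]$ and every $\eta\in(0,1]$. Every subset of $F$ whose pairwise $L_1(Q)$-distances exceed $\eta$ has at most $(e/\eta)^h$ elements.

**Lemma 2.2** (Complexity of terms). *Let $s\in[n]$, $h=s\log(en/s)$, and $\mathbf x_1,\dots,\mathbf x_m\in[-1,1]^n$. Then, $F=\{\pm(t(\mathbf x_i))_{i\in[m]}:t\in\mathcal T^{(s)}\}$ has complexity at most $7h$.*

*Proof.* Group the signed terms $\pm\mathbf x^\alpha$ by their sign, their set of variables $S$, and the parities of their exponents. There are at most $2\cdot2^s(en/s)^s$ groups. Within a group, the $L_1(Q)$-distances equal those between the functions $|\mathbf x|^\alpha$.

At a point with a zero coordinate in $S$, all these functions vanish. Elsewhere, they equal $\exp(\sum_{i\in S}\alpha_i\log|x_i|)$, an increasing transform of a linear function of $\alpha$. Hence, they have pseudo-dimension at most $s$. By Haussler (1995), a $[0,1]$-valued class of pseudo-dimension at most $s$ has $\eta$-packing number at most $e(s+1)(2e/\eta)^s$ in every $L_1(Q)$. Summing over the groups and using $s\le h$ gives
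$$2e(s+1)4^se^h(e/\eta)^s\le e^{5s+h}(e/\eta)^s\le(e/\eta)^{7h}.\qquad\square$$

### 2.3 Standard Inequalities

We use the following facts; see Boucheron, Lugosi, and Massart (2013).

**(F1) Chaining and contraction.** If $F$ has complexity at most $h$, $B\subseteq[m]$, and $\zeta\colon\mathbb R\to\mathbb R$ is $\lambda$-Lipschitz, then
$$\mathbb E\sup_{v\in\operatorname{conv}F}\sum_{i\in B}\sigma_i\zeta(v_i)\lesssim\lambda\sqrt{h|B|}.$$
This is the contraction principle followed by Dudley's bound, using $\|v-v'\|_{L_2(Q)}^2\le2\|v-v'\|_{L_1(Q)}$.

**(F2) Bounded differences.** If $Z$ is a function of $b$ independent signs and each sign changes it by at most $c$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2bc^2/8}$ for all $\lambda\in\mathbb R$.

**(F3) Donsker–Varadhan inequality.** If $B$ is a finite-valued random variable and $\mathbb Ee^{\Psi(\boldsymbol\sigma,B_0)}\le1$ for each fixed value $B_0$, then $\mathbb E\Psi(\boldsymbol\sigma,B)\le I(\boldsymbol\sigma;B)$.

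**(F4) Bousquet's inequality.** Consider a countable class of $[0,1]$-valued functions of variance at most $r$. Let $Z$ be the supremum over the class of the absolute difference between the mean and the average over $m$ i.i.d. points. For $u>0$, with probability at least $1-e^{-u}$, we have $Z\le2\mathbb EZ+\sqrt{2ru/m}+4u/(3m)$.

## 3 Squares over Convex Hulls

In this section, we prove the estimate on which the vanishing property rests.

**Theorem 3.1** (Local complexity of squares). *Let $F=-F\subseteq[-1,1]^m$ be nonempty, countable, and of complexity at most $h$. For $r\in(0,1]$, let $K_r=\{g\in\operatorname{conv}F:\|g\|_2^2\le rm\}$. Then,*
$$\mathbb E\sup_{g\in K_r}\frac1m\sum_{i=1}^m\sigma_ig_i^2\lesssim\sqrt{\frac{hr\log(e/r)}{m}}.$$

By monotone convergence, we may assume that $F$ is finite. All random variables in this section then take finitely many values. We put $\gamma_j=2^{-j}$.

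The plan is to cover the level sets $\{i:|g_i|\ge\gamma_j\}$ of the maximizer by small random sets that carry little information about $\boldsymbol\sigma$. Information used at level $j$ is charged with weight $\gamma_j^2$. The key point is that all levels together cost only order $h\log(e/r)$.

### 3.1 Predicting a Vector on Its Level Sets

**Lemma 3.2** (Prediction). *Let $r\in(0,1]$, $\theta\in(0,1/2]$, and $J\ge1$. Let a random variable $W$ determine a vector $g\in\operatorname{conv}F$, variables $V_1,\dots,V_J$, and sets $A_1,\dots,A_J\subseteq[m]$ with*
$$\frac1m\sum_{j=1}^J\gamma_j^2\,\mathbb E|A_j|\le r.$$
*Then, there exist a variable $\omega$ independent of $W$, functions $Y_1,\dots,Y_J$ of $(W,\omega)$, and variables $\Gamma_1,\dots,\Gamma_J$ with the following properties. Each $\Gamma_j$ is a function of $(\omega,V_1,\dots,V_j,Y_1,\dots,Y_j)$ and determines $V_j$. Moreover,*
$$\sum_{j=1}^J\gamma_j^2H(Y_j)\lesssim\theta^{-3}h\log(e/r),\tag{3.1}$$
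$$\frac1m\sum_{j=1}^J\gamma_j\,\mathbb E\sum_{i\in A_j}\big|g_i-\mathbb E[g_i\mid\Gamma_j]\big|\lesssim\theta r.\tag{3.2}$$

*Proof.* Choose a random $f\in F$ with $\mathbb E[f\mid W]=g$. Define a random measure by $\nu(\{i\})=m^{-1}\sum_j\gamma_j^2\mathbf 1\{i\in A_j\}$, so that $\mathbb E|\nu|\le r$. Put
$$\eta_j=\theta\gamma_j^{3/2},\qquad h_j=h\log(e/\eta_j),\qquad M_j=\Big\lceil\frac{h_j}{\eta_jr}\Big\rceil,\qquad M=\Big\lceil\frac{h}{\theta^3r}\Big\rceil.$$

*Step 1: Construction.* We reveal information in phases $j=1,\dots,J$. All random draws below are independent of each other and of $(W,f)$, and together they form $\omega$. Phase $j$ has three parts.

(a) Reveal $V_j$.

(b) For $a\in[M_j]$, draw $i_a$ uniformly from $[m]$. Draw also $l_a$, which equals $l\in[J]$ with probability $\gamma_l^2$ and equals $0$ otherwise. With $A_0=\emptyset$, reveal $i_a$, $l_a$, and the bit $R_a=\mathbf 1\{i_a\in A_{l_a}\}$. The measure $\nu_j=M_j^{-1}\sum_aR_a\delta_{i_a}$ satisfies $\mathbb E[\nu_j\mid W]=\nu$. Using a maximal separated set and a fixed rule that depends only on $\nu_j$, choose a map $\pi_j\colon F\to F$ with at most $e^{h_j}$ values such that
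$$\nu_j(|v-\pi_jv|)\le\eta_j|\nu_j|\qquad\text{for all }v\in F.$$
If $\nu_j=0$, take a constant map.

(c) Perform $M$ *correction steps*. At such a step $a$, let $\Gamma^a$ be everything revealed so far, and let $\hat g^a=\mathbb E[g\mid\Gamma^a]$. Draw a fresh uniform index $i_a\in[m]$ and reveal it together with
$$S_a=\mathbf 1\{i_a\in A_j\}\operatorname{sign}(g_{i_a}-\hat g^a_{i_a})\in\{-1,0,1\}.$$

Let $Y_j$ be the list of all symbols $R_a$ and $S_a$ of phase $j$. Everything revealed is a function of $(W,\omega)$, and $\mathbb E[f\mid W,\omega]=g$. Hence, $\mathbb E[f\mid\Gamma^a]=\hat g^a$, and each correction step of phase $j$ satisfies
$$e_a:=\mathbb E\big[S_a(f-\hat g^a)_{i_a}\big]=\frac1m\mathbb E\sum_{i\in A_j}|g_i-\hat g^a_i|.\tag{3.3}$$

*Step 2: Entropy of the symbols.* A $\{-1,0,1\}$-valued variable that is nonzero with probability at most $q\le1$ has entropy at most $q\log(2e/q)$. This function of $q$ is concave and increasing on $[0,1]$ and vanishes at $0$. With $q_j=\mathbb E|A_j|/m$, subadditivity gives
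$$H(Y_j)\le M_jr\log(2e/r)+Mq_j\log(2e/q_j).$$
Since $\sum_j\gamma_j^2\le1$, Jensen's inequality yields $\sum_j\gamma_j^2q_j\log(2e/q_j)\le r\log(2e/r)$. Further, $Mr\le2h\theta^{-3}$ and
$$\sum_j\gamma_j^2M_jr\le2\theta^{-1}\sum_j\gamma_j^{1/2}h_j\lesssim h\theta^{-2}.$$
This proves (3.1).

*Step 3: Accuracy of the nets.* Let $d_j=\max_{v\in F}\nu(|v-\pi_jv|)$. We claim that
$$\mathbb Ed_j\le31\eta_jr.\tag{3.4}$$
Let $u$ range over the vectors $|v-v'|\in[0,2]^m$ with $v,v'\in F$. Then, $d_j\le3\eta_j|\nu_j|+\max_u(\nu-3\nu_j)(u)$. Conditionally on $W$, take an independent copy $\nu_j'$ of $\nu_j$ and write $\nu_j'-3\nu_j=2(\nu_j'-\nu_j)-(\nu_j'+\nu_j)$. Jensen's inequality and symmetrization with independent signs $\xi_a$ give
$$\mathbb E\max_u(\nu-3\nu_j)(u)\le2\,\mathbb E\max_u\frac1{M_j}\sum_{a=1}^{M_j}(2\xi_a-1)R_au_{i_a}.$$
Condition on all $i_a$ and $R_a$. Replacing $|v-v'|$ by $|\pi_jv-\pi_jv'|$ changes the average by at most $6\eta_j|\nu_j|$ and leaves at most $e^{2h_j}$ vectors. For $y\in[0,2]$, we have $\mathbb Ee^{(2\xi_a-1)y/4}\le e^{y^2/8-y/4}\le1$. Thus, the expected maximum of the averages over the remaining vectors is at most $8h_j/M_j$. Altogether, $\mathbb Ed_j\le15\eta_jr+16h_j/M_j$, which proves (3.4).

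Put $\pi_0=0$ and $\varphi^l=\pi_lf-\pi_{l-1}f\in[-2,2]^m$. With $d_0=|\nu|$, we obtain for all $l\in[J]$ that
$$\mathbb E\,\nu\big((\varphi^l)^2\big)\le2\,\mathbb E(d_l+d_{l-1})\lesssim\gamma_l^{3/2}r.\tag{3.5}$$
In phase $j$, we write $f=\sum_{l\le j}\varphi^l+z^j$ with $z^j=f-\pi_jf$. This splits $f-\hat g^a=f-\mathbb E[f\mid\Gamma^a]$, and hence $e_a$, into one part for each summand. We now bound the contribution of each part to
$$\Sigma:=\sum_{j=1}^J\gamma_j\sum_{a\text{ in phase }j}e_a.$$

*Step 4: The remainders.* At a correction step of phase $j$, the map $\pi_j$ is determined by $\Gamma^a$. Therefore, both $z^j$ and $\mathbb E[z^j\mid\Gamma^a]$ are convex combinations of the vectors $v-\pi_jv$, and both have $L_1(\nu)$-norm at most $d_j$. As $i_a$ is fresh, their contribution to $e_a$ is at most $2\gamma_j^{-2}\mathbb Ed_j$. By (3.4), the remainders contribute at most $62\,\theta Mr\sum_j\gamma_j^{1/2}\lesssim\theta Mr$ to $\Sigma$.

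*Step 5: The increments.* Fix $l$, and write $\varphi=\varphi^l$ and $\beta=\theta/(2\gamma_l)$. Consider a correction step $a$ in a phase $j\ge l$, and put $\lambda=\beta\gamma_j\le1/4$. Let $p$ be the conditional law of $\varphi$ given $\Gamma^a$, and let $\hat\varphi$ be its mean. Then,
$$p'(v)=p(v)\,\frac{1+\lambda S_av_{i_a}}{1+\lambda S_a\hat\varphi_{i_a}}$$
is a probability distribution determined by $(\Gamma^a,i_a,S_a)$. Hence, $H(\varphi\mid\Gamma^a,i_a,S_a)\le-\mathbb E\log p'(\varphi)$. Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, and since $i_a$ is independent of $(\varphi,A_j)$, it follows that
$$\lambda\,\mathbb E\big[S_a(\varphi-\hat\varphi)_{i_a}\big]\le H(\varphi\mid\Gamma^a)-H(\varphi\mid\Gamma^a,i_a,S_a)+\frac{\lambda^2}m\,\mathbb E\sum_{i\in A_j}\varphi_i^2.$$
Sum over all correction steps in phases $j\ge l$. The revealed information only grows, and $\varphi$ has at most $e^{2h_l}$ possible values once $\pi_{l-1}$ and $\pi_l$ are known. Thus, the entropy differences sum to at most $2h_l$. After division by $\beta$, the contribution of $\varphi^l$ to $\Sigma$ is at most
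$$\frac{2h_l}\beta+\beta M\,\mathbb E\,\nu(\varphi^2)\lesssim\frac{\gamma_lh_l}\theta+\theta\gamma_l^{1/2}Mr,$$
where we used (3.5). Summing over $l$ gives a contribution $\lesssim h\theta^{-2}+\theta Mr\lesssim\theta Mr$.

Steps 4 and 5 show that $\Sigma\lesssim\theta Mr$. In each phase $j$, choose a correction step $a$ for which the number $e_a$ is smallest, and set $\Gamma_j=\Gamma^a$. By (3.3), the left-hand side of (3.2) is at most $\Sigma/M$. $\square$

### 3.2 Covering the Level Sets

The next lemma lets us turn accurate predictions into small covering sets.

**Lemma 3.3** (Thresholding). *Let $b,\Delta>0$, and let $\xi$ be a bounded random variable with $\mathbb P[|\xi|\ge b]\le1/2$. Then,*
$$\mathbb P[|\xi|\ge b+\Delta]\le\frac2\Delta\,\mathbb E\big[|\xi-\mathbb E\xi|\,\mathbf 1\{|\xi|\ge b\}\big].$$

*Proof.* If $|\mathbb E\xi|\le b+\Delta/2$, this is Markov's inequality. Otherwise, we may assume by symmetry that $\mathbb E\xi>b+\Delta/2$. Then,
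$$\mathbb E[(\xi-\mathbb E\xi)\mathbf 1\{|\xi|\ge b\}]=\mathbb E[(\mathbb E\xi-\xi)\mathbf 1\{|\xi|<b\}]\ge\Delta/4.$$
The right-hand side of the claim is therefore at least $1/2$, and the left-hand side is at most $1/2$. $\square$

*Proof of Theorem 3.1.* Let $g=g(\boldsymbol\sigma)\in K_r$ attain the supremum. Let $J\ge1$ be minimal with $\gamma_J^2\le r$, so that $J\lesssim\log(e/r)$. For $|y|\le1$, we have
$$y^2=\min\{y^2,\gamma_J^2\}+\sum_{j=1}^J\zeta_j(y),\qquad\zeta_j(y)=\min\{(y^2-\gamma_j^2)_+,3\gamma_j^2\}.$$
The first summand is $2\gamma_J$-Lipschitz. By (F1), it contributes $\lesssim\sqrt{hrm}$ to $\mathbb E\sum_i\sigma_ig_i^2$. The function $\zeta_j$ is $4\gamma_j$-Lipschitz and vanishes on $[-\gamma_j,\gamma_j]$.

*Step 1: Rounds.* For $t\ge0$, put $b_t=1-1/(t+2)$ and $r_t=2^{-t}\min\{1,6r\}$. We construct random sets $[m]=U_{j,0}\supseteq U_{j,1}\supseteq\cdots$ of uncovered indices such that
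$$A_{j,t}=\{i\in U_{j,t}:|g_i|\ge b_t\gamma_j\}\qquad\text{satisfy}\qquad\frac1m\sum_j\gamma_j^2\,\mathbb E|A_{j,t}|\le r_t.\tag{3.6}$$
For $t=0$, this holds because $\sum_{j:\gamma_j\le2|g_i|}\gamma_j^2\le\min\{1,16g_i^2/3\}$.

In round $t\ge1$, put $\Delta_t=b_t-b_{t-1}=1/((t+1)(t+2))$. Apply Lemma 3.2 with
$$W=(\boldsymbol\sigma,\omega_1,\dots,\omega_{t-1}),\qquad A_j=A_{j,t-1},\qquad V_j=U_{j,t-1},$$
with $r_{t-1}$ in place of $r$, and with $\theta=c\Delta_t$. Here, $c\in(0,1]$ is an absolute constant so small that the left-hand side of (3.2) is at most $\Delta_tr_{t-1}/4$. Denote the output by $\omega_t$, $Y_{j,t}$, and $\Gamma_{j,t}$. Define
$$B_{j,t}=\{i\in U_{j,t-1}:\mathbb P[i\in A_{j,t-1}\mid\Gamma_{j,t}]>1/2\},\qquad U_{j,t}=U_{j,t-1}\setminus B_{j,t}.$$
Both sets are determined by $\Gamma_{j,t}$. Since $\mathbb E|B_{j,t}|\le2\mathbb E|A_{j,t-1}|$, we have
$$\sum_j\gamma_j^2\,\mathbb E|B_{j,t}|\le2mr_{t-1}.\tag{3.7}$$
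For $i\in U_{j,t}$, Lemma 3.3 applies to the conditional law of $g_i$ given $\Gamma_{j,t}$, with $b=b_{t-1}\gamma_j$ and $\Delta=\Delta_t\gamma_j$. Consequently,
$$\frac1m\sum_j\gamma_j^2\,\mathbb E|A_{j,t}|\le\frac2{\Delta_tm}\sum_j\gamma_j\,\mathbb E\sum_{i\in A_{j,t-1}}\big|g_i-\mathbb E[g_i\mid\Gamma_{j,t}]\big|\le\frac{r_{t-1}}2.$$
This proves (3.6) for $t$.

*Step 2: Information.* By induction on $t$, the sets $B_{j,t}$ and $U_{j,t}$ are functions of $(\omega_1,\dots,\omega_t)$ and of the $Y_{l,t'}$ with $l\le j$ and $t'\le t$. Since $(\omega_1,\dots,\omega_t)$ is independent of $\boldsymbol\sigma$,
$$I_{j,t}:=I(\boldsymbol\sigma;B_{j,t})\le\sum_{t'\le t}\sum_{l\le j}H(Y_{l,t'}).$$
We have $\sum_{j\ge l}\gamma_j^2\le\frac43\gamma_l^2$. For $t'\le t$, we also have $\Delta_{t'}^{-3}\lesssim t^6$ and $\log(e/r_{t'-1})\le t\log(e/r)$. Hence, (3.1) gives
$$\sum_j\gamma_j^2I_{j,t}\lesssim t^8h\log(e/r).\tag{3.8}$$

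*Step 3: Summation.* For a fixed set $B\subseteq[m]$, let
$$Z_j(B)=\max_{v\in\operatorname{conv}F}\sum_{i\in B}\sigma_i\zeta_j(v_i),\qquad\mu_j(B)=\mathbb EZ_j(B).$$
By (F1), $\mu_j(B)\lesssim\gamma_j\sqrt{h|B|}$. Each sign changes $Z_j(B)$ by at most $6\gamma_j^2$. By (F2), for every $\lambda>0$, we may therefore apply (F3) to
$$\Psi(\boldsymbol\sigma,B)=\lambda\big(Z_j(B)-\mu_j(B)\big)-\tfrac92\lambda^2\gamma_j^4|B|.$$
Optimizing over $\lambda$ and using Jensen's inequality, we obtain
$$\mathbb EZ_j(B_{j,t})\lesssim\sqrt{\gamma_j^2\,\mathbb E|B_{j,t}|}\,\Big(\sqrt h+\sqrt{\gamma_j^2I_{j,t}}\Big).$$
The Cauchy–Schwarz inequality, (3.7), (3.8), and $J\lesssim\log(e/r)$ now yield
$$\sum_{j=1}^J\mathbb EZ_j(B_{j,t})\lesssim t^42^{-t/2}\sqrt{mhr\log(e/r)}.\tag{3.9}$$
For every $T\ge1$, the sets $B_{j,1},\dots,B_{j,T},U_{j,T}$ partition $[m]$, and $\zeta_j(g_i)=0$ for $i\in U_{j,T}\setminus A_{j,T}$. By (3.6),
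$$\mathbb E\sum_{j=1}^J\sum_{i=1}^m\sigma_i\zeta_j(g_i)\le\sum_{t=1}^T\sum_{j=1}^J\mathbb EZ_j(B_{j,t})+3mr_T.$$
The bounds (3.9) are summable in $t$, so letting $T\to\infty$ completes the proof. $\square$

## 4 Generalization Bounds

In this section, we apply Theorem 3.1 to polynomials. For $m\ge h\ge1$, $\tau>0$, $\psi\in[0,\tau^2]$, and $\delta\in(0,1)$, define
$$\rho=\max\Big\{\frac\psi{\tau^2},\frac hm\Big\},\qquad\kappa=\frac{h\log(e/\rho)+\log(1/\delta)}m.\tag{RATE}$$

### 4.1 Out-Sample Error of Generators

**Theorem 4.1** (Sharp vanishing property). *There is an absolute constant $C$ with the following property. Let $s\in[n]$, $h=s\log(en/s)$, $m\ge h$, and $\delta\in(0,1)$. Let $X$ consist of $m$ i.i.d. points from a distribution $\mathcal D$ on $[-1,1]^n$. Then, with probability at least $1-\delta$,*
$$|\operatorname{mse}(g,\mathcal D)-\operatorname{mse}(g,X)|\le C\big(\tau\sqrt{\psi\kappa}+\tau^2\kappa\big)$$
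*holds simultaneously for all $\tau>0$, all $\psi\in[0,\tau^2]$, and all $g\in\mathcal P^{(s)}$ with $\|g\|_1\le\tau$ and $\operatorname{mse}(g,X)\le\psi$.*

*Proof.* For $r\in(0,1]$, put $\kappa(r)=(h\log(e/r)+\log(1/\delta))/m$ and
$$Z(r)=\sup\big\{|\operatorname{mse}(g,\mathcal D)-\operatorname{mse}(g,X)|:g\in\mathcal P^{(s)},\ \|g\|_1\le1,\ \operatorname{mse}(g,\mathcal D)\le r\big\}.$$
The supremum is unchanged if we restrict to rational coefficients. Every polynomial in it has its evaluation vector in $\operatorname{conv}F$, with $F$ as in Lemma 2.2, and satisfies $\operatorname{mse}(g,X)\le\hat r:=\min\{1,r+Z(r)\}$.

We symmetrize and apply Theorem 3.1 conditionally on $X$. The absolute value costs only a factor $2$ because the class contains $0$. Since $y\mapsto y\log(e/y)$ is concave and increasing on $(0,1]$, we obtain
$$\mathbb EZ(r)\lesssim\mathbb E\sqrt{\frac{h\hat r\log(e/\hat r)}m}\le\sqrt{(r+\mathbb EZ(r))\,\kappa(r)}.$$
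Hence, $\mathbb EZ(r)\lesssim\sqrt{r\kappa(r)}+\kappa(r)$.

The functions $g^2$ take values in $[0,1]$ and have variance at most $r$. For each integer $i\ge0$, apply (F4) with $r=e^{-i}$ and $u=\log(1/\delta)+i+1\le m\kappa(e^{-i})$. The failure probabilities sum to less than $\delta$. Rounding $r$ up to the nearest $e^{-i}$, we find that with probability at least $1-\delta$,
$$Z(r)\lesssim\sqrt{r\kappa(r)}+\kappa(r)\qquad\text{for all }r\in(0,1].\tag{4.1}$$

On this event, let $g$, $\tau$, and $\psi$ be as in the statement, and put $\Delta=\tau^{-2}|\operatorname{mse}(g,\mathcal D)-\operatorname{mse}(g,X)|$. Apply (4.1) to $g/\tau$ with $r=\max\{\rho,\tau^{-2}\operatorname{mse}(g,\mathcal D)\}$. Since $\rho\le r\le\rho+\Delta$, we get $\Delta\lesssim\sqrt{(\rho+\Delta)\kappa}+\kappa$, and thus $\Delta\lesssim\sqrt{\rho\kappa}+\kappa$. The claim follows from $\rho\le\psi/\tau^2+\kappa$. $\square$

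Taking $\psi=\tau^2$ gives the uniform bound $O(\tau^2\sqrt{(h+\log(1/\delta))/m})$, since the deviation never exceeds $\tau^2$. For generators, we can use their much smaller in-sample error.

**Corollary 4.2** (Generators of OAVI). *Run OAVI with any admissible oracle on $m$ i.i.d. points from a distribution $\mathcal D$ on $[-1,1]^n$. Let $s=n$. If the run is stopped so that $|\mathcal O|\le k-1$ for a fixed $k\ge2$, one may instead take $s=\min\{n,\lfloor\log_2k\rfloor\}$. Let $h=s\log(en/s)\le m$. Then, with probability at least $1-\delta$, all $g\in\mathcal G$ satisfy*
$$\operatorname{mse}(g,\mathcal D)\le\operatorname{mse}(g,X)+C\big(\tau\sqrt{\psi\kappa}+\tau^2\kappa\big).$$
*In particular, there is an absolute constant $C'$ such that, for $\psi>0$ and $\alpha\in(0,1]$, the right-hand side is at most $(1+\alpha)\psi$ whenever*
$$m\ge\frac{C'\tau^2}{\alpha^2\psi}\Big(h\log\frac{e\tau^2}\psi+\log\frac1\delta\Big).$$

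*Proof.* Every generator satisfies $\|g\|_1\le\tau$ and $\operatorname{mse}(g,X)\le\psi$. All proper divisors of its terms lie in $\mathcal O$. A term with $i$ distinct variables has at least $2^i-1$ proper divisors, so $2^i\le k$ in a stopped run. Thus, $\mathcal G\subseteq\mathcal P^{(s)}$ in both cases, and Theorem 4.1 applies. The condition on $m$ gives $\tau^2\kappa\le\alpha^2\psi/C'$. $\square$

To compare with (WP), note that every square-free term of degree at most $s=\min\{n,\lfloor\log_2k\rfloor\}$ belongs to a member of $\Xi_k$. Hence, $k|\Xi_k|\ge\max\{2^s,(n/s)^s\}$ and $h\lesssim\log(2k|\Xi_k|)$. Theorem 4.1 therefore implies (WP) up to an absolute constant, even with the exact value of $|\Xi_k|$.

Since Theorem 4.1 is uniform in $\tau$, it also certifies the output of other algorithms through the observed value of $\|g\|_1$. For example, generators of the approximate Buchberger–Möller algorithm have coefficient $\ell_2$-norm $1$ and at most $|\mathcal O|+1$ terms, so one may take $\tau^2=|\mathcal O|+1$.

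### 4.2 Margin Bound without Early Termination

Let $\mathcal H$ consist of all finite sums $\sum_jw_j|g_j|$ with $\|\mathbf w\|_1\le\Lambda$, $g_j\in\mathcal P^{(s)}$, and $\|g_j\|_1\le\tau$. With $s$ as in Corollary 4.2, this class contains the linear classifiers on OAVI features with weight norm at most $\Lambda$. For $\mu>0$ and a labeled sample, let $\hat R_\mu(f)=m^{-1}\sum_i\min\{1,(1-y_if(\mathbf x_i)/\mu)_+\}$.

**Corollary 4.3** (Margin bound). *Let $h=s\log(en/s)$, fix $\mu>0$, and draw $m$ i.i.d. points from a distribution on $[-1,1]^n\times\{-1,1\}$. With probability at least $1-\delta$, all $f\in\mathcal H$ satisfy*
$$\mathbb P[yf(\mathbf x)\le0]-\hat R_\mu(f)\lesssim\frac{\Lambda\tau}\mu\sqrt{\frac hm}+\sqrt{\frac{\log(2/\delta)}m}.$$

*Proof.* With $F$ as in Lemma 2.2, the empirical Rademacher complexity of $\mathcal H$ satisfies
$$\hat{\mathcal R}\le\frac{\Lambda\tau}m\,\mathbb E\sup_{v\in\operatorname{conv}F}\Big|\sum_i\sigma_i|v_i|\Big|\lesssim\Lambda\tau\sqrt{h/m},$$
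by (F1) and $0\in\operatorname{conv}F$. By Mohri, Rostamizadeh, and Talwalkar (2018, Theorem 5.8), with probability at least $1-\delta$, the left-hand side of the claim is at most $2\hat{\mathcal R}/\mu+3\sqrt{\log(2/\delta)/(2m)}$ for all $f\in\mathcal H$. $\square$

## 5 Lower Bounds

In this section, we show that the rate and the complexity parameter are sharp.

### 5.1 A Run of OAVI That Attains the Bound

**Theorem 5.1** (Optimality). *There is an absolute constant $c>0$ with the following property. Let $m\ge n$, $\tau\ge4$, $0\le\psi=\epsilon\le1/2$, and $0<\delta\le2^{-7}$. Define $\rho$ and $\kappa$ by (RATE) with $h=n$, and suppose that*
$$\tau^2\kappa\le c\qquad\text{and}\qquad\rho\ge2^{-n/10}.$$
*Then, there exist a distribution $\mathcal D$ on $[-1,1]^n$ and an admissible oracle such that, with probability at least $\delta$, OAVI constructs a generator $g$ with*
$$\operatorname{mse}(g,\mathcal D)-\operatorname{mse}(g,X)\ge c\big(\tau\sqrt{\psi\kappa}+\tau^2\kappa\big).$$

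The first assumption says that the upper bound is below a constant. The second holds, for instance, whenever $m\le n2^{n/10}$. For $\psi=0$, the oracle is exact.

We first find an undersampled subspace. To do so, we apply the second-moment argument of Błasiok et al. (2019) to likelihood ratios.

**Lemma 5.2** (Undersampled subspace). *Let $a,b,m$ be integers with $b\ge1$, $a\ge\max\{4,2b\}$, and $m\ge3$. Let $r=2^{-b}$, $\eta\in(0,1]$, and $u\ge0$ satisfy $\eta^2mr\le(ab+u)/32$. Draw $m$ independent uniform points from $\mathbb F_2^{a+b}$. With probability at least $e^{-u/8}/32$, some subspace of codimension $b$ contains at most a fraction $p=r(1-\eta)/(1-\eta r)$ of them.*

*Proof.* For $A\in\mathbb F_2^{b\times a}$, let $V_A=\{(z,Az):z\in\mathbb F_2^a\}$ and
$$W_A=\prod_{i=1}^m\frac{1-\eta\mathbf 1\{\mathbf x_i\in V_A\}}{1-\eta r}.$$
Under the law with density $W_A$, the number of points in $V_A$ is $\operatorname{Bin}(m,p)$, where $p\le1/2$. Greenberg and Mohri (2014) proved that $\mathbb P[\operatorname{Bin}(m,q)\ge mq]>1/4$ for $q>1/m$. Taking $q=1-p$, we see that the event $E$ in the statement satisfies $\mathbb E[W_A\mathbf 1_E]\ge1/4$. The same holds for the average $W$ of all $W_A$.

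If $A-A'$ has rank $b-t$, then $V_A\cap V_{A'}$ has measure $r2^{t-b}$, and
$$\mathbb E[W_AW_{A'}]=\Big(1+\frac{\eta^2(r2^{t-b}-r^2)}{(1-\eta r)^2}\Big)^m.$$
For $t=0$, this equals $1$. For $1\le t\le b$, we have $b2^{t-b}\le t$, so it is at most $\exp(4\eta^2mr2^{t-b})\le e^{(at+u)/8}$.

A matrix of rank $b-t$ has $t$ independent vectors in its left kernel. By a union bound, a uniform matrix has this rank with probability at most $2^{(b-a)t}\le2^{-at/2}$. Since $2^{-a/2}e^{a/8}\le1/2$, we obtain $\mathbb EW^2\le1+e^{u/8}\le2e^{u/8}$. The Cauchy–Schwarz inequality gives $\mathbb P[E]\ge(1/4)^2/\mathbb EW^2\ge e^{-u/8}/32$. $\square$

*Proof of Theorem 5.1.* We take $c\le1/2$. Then, $n/m\le\kappa\le1/32$ and $\rho\le1/32$, which forces $n\ge50$.

*Step 1: The distribution.* Let $d=\lfloor(n-1)/2\rfloor$. Let the first $2d+1$ coordinates be uniform on the group
$$G=\Big\{\mathbf x\in\{-1,1\}^{2d+1}:\prod_ix_i=1\Big\}\cong\mathbb F_2^{2d},$$
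and set the remaining coordinate, if any, to $0$. Let $\mathcal O^*$ consist of the square-free terms of degree at most $d$ in the first $2d+1$ variables. On $G$, these terms are exactly the characters, each occurring once. In particular, they are orthonormal. The indicator of a subspace $V$ is the average of the characters that are trivial on $V$. It is thus represented by a polynomial $p_V\in\operatorname{span}\mathcal O^*$ with $\|p_V\|_1=1$.

*Step 2: The run up to degree $d$.* Let the oracle return exact minimizers up to degree $d$, and assume the event of Theorem 4.1 for $s=n$. A polynomial in $\operatorname{span}\mathcal O^*$ with a coefficient equal to $1$ has $\operatorname{mse}(g,\mathcal D)\ge1$. If it also had $\|g\|_1\le\tau$ and $\operatorname{mse}(g,X)\le\psi$, we would get $1\le1/2+C(\sqrt c+c)$, which is false for small $c$.

The border terms $x_i^2$ and the remaining variable lead to generators, because $x_i^2-1$ and that variable vanish on the support. By induction along the run, all other border terms of degree at most $d$ belong to $\mathcal O^*$ and join $\mathcal O$. Hence, OAVI reaches degree $d+1$ with $\mathcal O=\mathcal O^*$. The first border term $t$ of that degree is square-free, and the complementary term $t'=x_1\cdots x_{2d+1}/t\in\mathcal O^*$ equals $t$ on $G$.

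*Step 3: The subspace.* Put
$$u=\log(1/\delta),\qquad r_*=\max\{\psi/\tau^2,\kappa/256\},\qquad\eta=\sqrt{\kappa/(256r_*)}\le1.$$
Choose the integer $b$ with $r=2^{-b}\in(r_*/2,r_*]$, and let $a=2d-b$. Since $\rho/256\le r_*\le1/32$, we have $5\le b\le n/10+9$. Together with $n\ge50$, this gives $a\ge\max\{2b,n/2\}$.

We claim that $ab+u\ge m\kappa/8$. This is clear if $u\ge m\kappa/2$. Otherwise, $\kappa\le2\rho\log(e/\rho)\le4\sqrt\rho$. Then, $r_*\le\sqrt\rho$ and $b\ge\frac14\log(e/\rho)$, which again proves the claim.

It follows that $\eta^2mr\le m\kappa/256\le(ab+u)/32$. Lemma 5.2 provides a subspace $V$ of measure $r$ and empirical measure at most $p$, with probability at least $\delta^{1/8}/32\ge2\delta$. With probability at least $\delta$, this event and that of Step 2 both occur.

*Step 4: The generator.* On this intersection, let the oracle answer the call for $t$ with
$$g=t-t'+\tfrac\tau2\,p_V.$$
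In all other cases, it returns an exact minimizer. The non-leading coefficients of $g$ have $\ell_1$-norm at most $1+\tau/2\le\tau-1$, and $\operatorname{mse}(g,X)\le\tau^2p/4$. If $\eta=1$, then $p=0$. Otherwise, $p\le r_*=\psi/\tau^2$. In both cases, $\operatorname{mse}(g,X)\le\psi=\epsilon$, so the answer is admissible and $g$ joins $\mathcal G$. Finally, $r-p\ge\eta r/2\ge\eta r_*/4$, and therefore
$$\operatorname{mse}(g,\mathcal D)-\operatorname{mse}(g,X)\ge\frac{\tau^2}4(r-p)\ge\frac{\tau^2\sqrt{\kappa r_*}}{256}\gtrsim\tau\sqrt{\psi\kappa}+\tau^2\kappa.\qquad\square$$

### 5.2 Dependence on the Number of Terms

The bound (WP) is proved uniformly over the class $\mathcal H_k$ of polynomials with $\|g\|_1\le\tau$ whose terms lie in a common member of $\Xi_k$. For this class, $h$ is the correct complexity.

**Proposition 5.3** (Optimality of $h$). *Let $n\ge3$, $k\ge2$, $s=\min\{n,\lfloor\log_2k\rfloor\}$, and $m\ge h=s\log(en/s)$. There is a distribution $\mathcal D$ on $\{0,1\}^n$ such that*
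$$\mathbb E\sup_{g\in\mathcal H_k}\big(\operatorname{mse}(g,\mathcal D)-\operatorname{mse}(g,X)\big)\gtrsim\tau^2\sqrt{h/m}.$$

*Proof.* Take $s$ disjoint blocks of $q=\lfloor n/s\rfloor$ variables, and let $b=\lfloor\log_2(q+1)\rfloor$. For each block, choose $b$ points at which all variables outside the block equal $1$, and on which the variables of the block and the constant $1$ together realize all $2^b$ binary patterns. Let $\mathcal D$ be uniform on these $N=sb$ points. Then, $N\ge2$ and $h\lesssim N\le2h$.

The indicator of any subset of the support is a square-free term $t$ with at most one variable from each block. Such a term has at most $2^s\le k$ divisors, so $\tau t\in\mathcal H_k$. The supremum is thus at least $\tau^2$ times the total variation distance between $\mathcal D$ and the empirical distribution.

The expectation of this distance is $N\,\mathbb E|Z|/(2m)$, where $Z$ is a centered $\operatorname{Bin}(m,1/N)$ variable. Its variance $v$ satisfies $v\ge m/(2N)\ge1/4$, and $\mathbb EZ^4\le3v^2+v\le7v^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{v/7}\gtrsim\sqrt{m/N}$, which proves the claim. $\square$

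## 6 Discussion

The $\ell_1$-constraint alone makes the generators of OAVI generalize, with no limit on their degree or number. In the range of Theorem 5.1, the worst-case generalization gap has order $\tau\sqrt{\psi\kappa}+\tau^2\kappa$. For $\psi=0$ and fixed small $\delta$, this is $\tau^2n\log(em/n)/m$.

The absolute constants are large and not optimized, so (WP) can be numerically smaller on small instances. The lower bound shows that no better guarantee holds for all admissible oracles, but a particular solver, such as pairwise conditional gradients, might do better. We have also not shown that the logarithm is necessary for stopped runs or when $\rho<2^{-n/10}$.
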